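\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=3.1cm]{geometry}
\usepackage{enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\f}{\varphi}
\newcommand{\To}{\Rightarrow}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\CL}{\mathbf{CL}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\rH}{\mathrel{H}}
\newcommand{\rN}{\mathrel{N}}
\newcommand{\comp}{\mathbin{;}}

\title{The Decision Problem for Relevant Reasoners\\ over Bases from DW to T}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sedlár and Vigiani associate with a relevant modal logic $\LL$ an epistemic logic $\CL$, describing an agent who reasons in $\LL$ and inhabits a classical world. We settle the decision problem for all logics $\CL$ in their family that are defined with double negation and contraposition and without the assertion rule, permutation and mingle. The propositional bases range from $\mathbf{DW}$ to $\mathbf{T}$, and any combination of their six modal principles is allowed. Such a $\CL$ is undecidable exactly when $\LL$ has axiom K and an introspection axiom, or axiom K and an affixing axiom, or an affixing axiom and one of conjunctive syllogism, contraction and reductio. The first case needs one agent and no form of associativity. The same reduction shows that the relevant versions of S4, KD45 and S5 over the decidable logics $\mathbf{DJ}$ and $\mathbf{DK}$ are themselves undecidable. We also prove that S4 over $\mathbf{DW}$ is decidable. Hence passing from $\LL$ to $\CL$ does not preserve decidability.
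\end{abstract}

\section{Introduction}

One reason for weakening the logic of an agent is computational. Levesque \cite{Lev} closed explicit belief under first degree entailment partly because this makes it feasible, for formulas in conjunctive normal form, to tell whether one belief brings another with it. The related logic of Fagin, Halpern and Vardi \cite{FHV} is decidable as well. Neither logic has a relevant conditional.

Sedlár and Vigiani \cite{SV} supply one. Starting from any member $\LL$ of a large family of relevant modal logics in the style of Fuhrmann \cite{Fuh}, they define a logic $\CL$ which is classical outside the modal operators and governed by $\LL$ inside them, and they axiomatize it. A neighborhood version is developed in \cite{SV2}. Their completeness theorem makes each $\CL$ recursively enumerable, but it does not say for which $\LL$ one can decide what the agent is committed to believing.

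What is known about propositional relevant logics suggests that a weak base should suffice. Urquhart \cite{Urq} proved that $\mathbf{T}$, $\mathbf{E}$ and $\mathbf{R}$ are undecidable, and Knudstorp \cite{Knu} has extended this down to the positive logic with prefixing, suffixing and conjunctive syllogism. Both proofs depend on the affixing axioms, which are forms of associativity. The usual logics without these axioms, such as $\mathbf{DW}$, $\mathbf{DJ}$ and $\mathbf{DK}$, are decidable \cite{Fine,Bra03}, and so is the contraction-free logic $\mathbf{TW}$ \cite{Gia,Bra91}. Over classical logic, the standard axioms for belief and knowledge also give decidable systems.

We show that a weak base does not suffice, and we locate the boundary. Our results concern the logics of \cite{SV} that are defined with double negation and contraposition and without the conditions (ER), (C) and (M) for the assertion rule, permutation and mingle. This leaves six optional propositional conditions and six optional modal ones. Call $\LL$ \emph{introspective} if it has axiom 4 or axiom 5, \emph{affixing} if it has prefixing or suffixing, and \emph{contractive} if it has conjunctive syllogism, contraction or reductio. For this family we prove the following.
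\begin{enumerate}
\item $\CL$ is undecidable iff $\LL$ has axiom K and is introspective, has axiom K and is affixing, or is affixing and contractive (Theorem \ref{thm:main}).
\item A contractive $\LL$ is itself undecidable iff it is affixing, or has axiom K and is introspective (Theorem \ref{thm:main}). So S4, KD45 and S5 over $\mathbf{DJ}$ and $\mathbf{DK}$ are undecidable.
\item If $\LL$ is S4 over $\mathbf{DW}$, then $\LL$ is decidable and $\CL$ is not (Theorem \ref{thm:transfer}).
\end{enumerate}

The main new observation is that K, introspection and contraposition together can do the work of associativity. The implications that the agent believes constrain chains of situations, which we use as the rows of a tiling. Axiom K copies a row along the epistemic accessibility relation, and introspection makes the same implications constrain the copy. Transitivity of accessibility would blur the difference between the next row and later ones. Contraposition restores it, since it lets us apply the Routley star to a whole row between two steps. Finally, a classical world, like a contraction principle, provides rows of every length.

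Several ingredients come from earlier work. Undecidability for affixing logics with contraction or conjunctive syllogism is due to \cite{Urq,Knu}; our proof covers these cases along with that of reductio. The case of K with affixing is close in spirit to Urquhart's result on deducibility from premises in $\mathbf{TW}$ \cite{Urq}. Tilings of finite triangles, built with the help of prefixing and conjunctive syllogism, are used in \cite{Knu}. Grids obtained from commuting relations and finite models stratified by depth are familiar from products of modal logics \cite{GKWZ}.

Section \ref{sec:prelim} recalls the framework. Section \ref{sec:tiling} encodes tilings and Section \ref{sec:undec} derives the undecidability results. Section \ref{sec:dec} proves decidability in all remaining cases, and Section \ref{sec:transfer} separates $\LL$ from $\CL$. The countermodels needed in Section \ref{sec:undec} are constructed in the appendix.

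\section{Relevant modal logics and possible worlds}\label{sec:prelim}

The definitions in this section follow \cite{SV}. Formulas are built from propositional variables using $\land,\lor,\to,\neg$, the belief operator $\Box$ and an auxiliary operator $\Box_L$. We write $\Diamond$ for $\neg\Box\neg$, and $|\f|$ for the number of occurrences of variables and operators in $\f$.

\begin{definition}
A \emph{frame} is a tuple $(S,\leq,R,*,Q,Q_L)$, where $\leq$ partially orders $S$, the ternary relation $R$ is antitone in its first two arguments and monotone in the third, $*\colon S\to S$ is antitone, and the binary relations $Q,Q_L$ are antitone in the first argument and monotone in the second. A \emph{model} assigns an upset $\sem{p}$ to each variable. The assignment extends to all formulas by reading $\land,\lor$ as $\cap,\cup$ and putting
\begin{align*}
\neg A&=\{s\mid s^*\notin A\}, & A\to B&=\{s\mid \forall t,u\,(Rstu \And t\in A\To u\in B)\},\\
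\Box A&=\{s\mid Q(s)\subseteq A\}, & \Box_L A&=\{s\mid Q_L(s)\subseteq A\}.
\end{align*}
An \emph{$L$-model} is a model with an upset $L$ such that
\[
\text{\rm(L1)}\quad \forall s\,\exists x\in L\ Rxss, \qquad\qquad
\text{\rm(L2)}\quad x\in L\And Rxst\To s\leq t.
\]
A formula $\f$ is \emph{valid} in it if $L\subseteq\sem{\f}$.
\end{definition}

We write $s\models\f$ for $s\in\sem{\f}$, $Q^+$ for the transitive closure of $Q$, and $R_s$ for $\{(t,u)\mid Rstu\}$. Composition of binary relations, from left to right, is denoted by a semicolon.

\begin{definition}
A model is \emph{bounded} if it has a least state $0$ and a greatest state $1$ such that $0^*=1$, $1^*=0$, $Q00$, $Q_L00$, $R010$, $Q(1)\cup Q_L(1)\subseteq\{1\}$, $R1st$ implies $s=0$ or $t=1$, and every variable is true at $1$ and false at $0$. A \emph{possible world} in a bounded model is a state $w$ such that $w^*=w$, $Rwww$, and
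\[
Rwst\To (s=0\text{ or }w\leq t)\text{ and }(t=1\text{ or }s\leq w).
\]
A \emph{$W$-model} is a bounded model with a set $W$ of possible worlds such that $L:=Q_L(W)$ satisfies {\rm(L1)} and {\rm(L2)}. A formula $\f$ is \emph{valid} in it if $W\subseteq\sem{\f}$.
\end{definition}

\begin{figure}[ht]
\centering\small
\begin{tabular}{lll}
\hline
 & \textbf{Frame condition} & \textbf{Axiom or rule}\\
\hline
(DN) & $s^{**}=s$ & $p\to\neg\neg p$, \ $\neg\neg p\to p$\\
(Cp) & $Rstu\To Rsu^*t^*$ & $(p\to q)\to(\neg q\to\neg p)$\\
\hline
(WB) & $R_s\subseteq R_s\comp R_s$ & $((p\to q)\land(q\to r))\to(p\to r)$\\
(W) & $Rstu\To\exists x(Rstx\And Rxtu)$ & $(p\to(p\to q))\to(p\to q)$\\
(Rd) & $Rss^*s$ & $(p\to\neg p)\to\neg p$\\
(X) & $s\in L\To s^*\leq s$ & $p\lor\neg p$\\
(B) & $Rstu\To R_u\subseteq R_t\comp R_s$ & $(p\to q)\to((r\to p)\to(r\to q))$\\
(CB) & $Rstu\To R_u\subseteq R_s\comp R_t$ & $(p\to q)\to((q\to r)\to(p\to r))$\\
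(Nec) & $Q(L)\subseteq L$ & from $\f$ infer $\Box\f$\\
($\Box$K) & $Rstu\And Quu'\To\exists s',t'(Qss'\And Qtt'\And Rs't'u')$ & $\Box(p\to q)\to(\Box p\to\Box q)$\\
($\Box$T) & $Qss$ & $\Box p\to p$\\
($\Box$D) & $\exists x(Qsx^*\And Qs^*x)$ & $\Box\neg p\to\neg\Box p$\\
($\Box$4) & $Qst\And Qtu\To Qsu$ & $\Box p\to\Box\Box p$\\
($\Box$5) & $Qst\To Q(s^*)\subseteq Q(t^*)$ & $\neg\Box p\to\Box\neg\Box p$\\
\hline
\end{tabular}
\caption{The two standing conditions and the twelve optional ones.}\label{fig}
\end{figure}

\emph{Throughout the paper, $\LL$ is given by a selection of conditions from Figure \ref{fig} that includes {\rm(DN)} and {\rm(Cp)}.} We say that $\LL$ \emph{has} the selected conditions. The $L$-models and $W$-models satisfying them are the \emph{$\LL$-models} and \emph{$\CL$-models}, and $\LL$ and $\CL$ are the sets of formulas valid in all of these, respectively. Every $\CL$-model is an $\LL$-model with $L=Q_L(W)$. The logic $\LL$ is \emph{introspective} if it has ($\Box$4) or ($\Box$5), \emph{affixing} if it has (B) or (CB), and \emph{contractive} if it has (WB), (W) or (Rd).

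The standing conditions give the base $\mathbf{DW}$. Adding (WB) gives $\mathbf{DJ}$, and adding (X) to this gives $\mathbf{DK}$. The base $\mathbf{TW}$ is $\mathbf{DW}$ with (B) and (CB), and $\mathbf{T}$ has all the propositional conditions. By S4 over a base we mean its extension with (Nec), ($\Box$K), ($\Box$T) and ($\Box$4), and similarly for KD45 and S5.

A state \emph{refutes} $\f\to\psi$ if it satisfies $\f$ and not $\psi$. We use the following results from Sections 2, 4 and 5 of \cite{SV}.

\begin{theorem}[Sedlár and Vigiani]\label{thm:SV}\
\begin{enumerate}
\item An implication is valid in an $L$-model iff no state refutes it.
\item In a $W$-model, every formula is true at $1$ and false at $0$, and $\neg$ and $\to$ obey the classical truth tables at possible worlds.
\item $\f\in\LL$ iff $\Box_L\f\in\CL$.
\item $\CL$ is axiomatized by classical propositional logic with modus ponens and substitution, finitely many axioms of the form $\Box_L\psi$, finitely many rules with conclusions of that form, and the Bridge Rule, which infers $\f\to\psi$ from $\Box_L(\f\to\psi)$.
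\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:basic}
In an $L$-model satisfying {\rm(DN)} and {\rm(Cp)}:
\begin{enumerate}
\item {\rm(B)} and {\rm(CB)} are equivalent;
\item {\rm(W)} implies $Rsss$ for all $s$;
\item {\rm($\Box$5)} implies $\Diamond\Box A\subseteq\Box A\cap\Box\Diamond\Box A$ for every upset $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The involution $(t,u)\mapsto(u^*,t^*)$ maps each $R_s$ onto itself and reverses composition.

(2) Take $x\in L$ with $Rxss$, and then $y$ with $Rxsy$ and $Ryss$. By (L2) we have $s\leq y$, so $Rsss$.

(3) Let $s\in\Diamond\Box A$. Then there is $u\in Q(s^*)$ with $u^*\in\Box A$. By ($\Box$5), $Q(s)\subseteq Q(u^*)\subseteq A$. If $Qst$, then $u\in Q(t^*)$ by ($\Box$5), so $t\in\Diamond\Box A$.
\end{proof}

\section{Tilings in relevant models}\label{sec:tiling}

A \emph{tile set} is a finite non-empty set $\mathcal T$ with binary relations $\mathrm{Hor}$ and $\mathrm{Ver}$. It \emph{tiles} $D\subseteq\mathbb Z^2$ if there is $f\colon D\to\mathcal T$ such that $\mathrm{Hor}(f(i,k),f(i+1,k))$ and $\mathrm{Ver}(f(i,k),f(i,k+1))$ whenever the points concerned are in $D$. It is undecidable whether a tile set tiles the plane \cite{Ber}. By König's lemma, it tiles the plane if it tiles arbitrarily large squares.

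We use one encoding with two choices of a box operator $\boxdot$. Either $\boxdot$ is $\Box$, in which case we put $Q_\boxdot=Q$. Or $\boxdot\f$ is $v\to\f$ for a fixed variable $v$, in which case $Q_\boxdot st$ means that $Rsxt$ for some $x\models v$. In both cases, $s\models\boxdot\f$ iff $Q_\boxdot(s)\subseteq\sem{\f}$.

Fix a tile set $\mathcal T$. A \emph{label} is a pair $\lambda=(\tau,k)\in\mathcal T\times\mathbb Z_4$, and $k$ is its \emph{color}. Even rows will run from left to right and odd rows from right to left. Accordingly, $(\tau,k)\rhd(\sigma,l)$ means that $k=l$ and either $k$ is even and $\mathrm{Hor}(\tau,\sigma)$, or $k$ is odd and $\mathrm{Hor}(\sigma,\tau)$. Take distinct variables $m,q,r$ and $p_\lambda$, all different from $v$, and put
\[
\chi_k=\bigvee_{\tau\in\mathcal T}p_{(\tau,k)},\qquad
\beta_{(\tau,k)}=q\lor\bigvee\{p_{(\sigma,k+1)}\mid\text{not }\mathrm{Ver}(\tau,\sigma)\}.
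\]
Empty disjunctions are omitted.

\begin{definition}
The formula $\alpha$ is the conjunction of the following, for all labels $\lambda$ and colors $k$:
\begin{gather}
p_\lambda\to\Big(q\lor\bigvee_{\lambda\rhd\mu}(p_\mu\land\boxdot\neg\beta_\mu)\Big)\label{a1}\\
(\chi_k\land\boxdot\neg\chi_{k+1})\to q\label{a2}\\
m\to\big(m\land(r\lor\neg\boxdot\neg\chi_0)\big)\label{a3}\\
\big(m\land(r\lor\neg\boxdot\neg q)\big)\to r\label{a4}
\end{gather}
We write $\alpha^\Box$ and $\alpha^v$ for its two versions.
\end{definition}

Formulas \eqref{a3} and \eqref{a4} start the first row, \eqref{a1} labels a row, and \eqref{a2} starts the next one. States that satisfy $q$ are exempt from carrying tiles.

\begin{lemma}[Row Lemma]\label{lem:rows}
In an $\LL$-model, let $Z\subseteq\sem{\alpha}$ and $H=\bigcup_{x\in Z}R_x$. Suppose that
\begin{enumerate}[label={\rm(\alph*)}]
\item if $t\rH u$ and $Q_\boxdot uu'$, then there is $t'$ with $Q_\boxdot tt'$ and $t'\rH u'$;
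\item for arbitrarily large $n$ there is a chain $s_0\rH s_1\rH\cdots\rH s_n$ with $s_0\models m$ and $s_n\not\models r$.
\end{enumerate}
Then $\mathcal T$ tiles the plane.
\end{lemma}
\begin{proof}
If $t\rH u$ and $t$ satisfies the antecedent of a conjunct of $\alpha$, then $u$ satisfies its consequent. We also have the following copying principle.
\begin{quote}
$(\dagger)$ If $t_1\rH\cdots\rH t_l$ and $t_l\not\models\boxdot\neg\chi$, then there is a chain $u_l\rH\cdots\rH u_1$ such that $u_l\models\chi$ and, for all $i$ and $\beta$, $t_i\models\boxdot\neg\beta$ implies $u_i\not\models\beta$.
\end{quote}
To see this, take $y_l\in Q_\boxdot(t_l)$ with $y_l^*\models\chi$. Repeated use of (a) gives $y_1\rH\cdots\rH y_l$ with $y_i\in Q_\boxdot(t_i)$. Put $u_i=y_i^*$ and apply (Cp).

Take a chain as in (b), with $n\geq2$. By \eqref{a3}, every $s_i$ satisfies $m$, and $s_1\models r\lor\neg\boxdot\neg\chi_0$. By \eqref{a4} and downward induction, $s_i\not\models r\lor\neg\boxdot\neg q$ for all $i<n$. Hence $s_1^*\not\models\boxdot\neg\chi_0$, and $s_i^*\models\boxdot\neg q$ for all $i<n$.

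A \emph{$k$-th row} is a non-empty family of states $x_{i,k}$, for $k<i<n-k$, with three properties. It is an $H$-chain when listed by increasing $i$ if $k$ is even, and by decreasing $i$ if $k$ is odd. The first member of this chain satisfies $\chi_k$. No member satisfies $q$. Applying $(\dagger)$ to $s_{n-1}^*\rH\cdots\rH s_1^*$ gives a $0$-th row.

Given a $k$-th row, assign to its first member a label $\lambda$ of color $k$ such that $p_\lambda$ is true there. By \eqref{a1} we can label the other members in turn, so that consecutive labels are related by $\rhd$ and each of these members satisfies $p_\mu\land\boxdot\neg\beta_\mu$ for its label $\mu$. Let $f(i,k)$ be the tile in the label of $x_{i,k}$. These tiles match horizontally.

Suppose the row has at least three members. The penultimate one satisfies $\chi_k$ and the last one falsifies $q$. So by \eqref{a2} the penultimate one falsifies $\boxdot\neg\chi_{k+1}$. Delete both ends of the row and apply $(\dagger)$. We get states $x_{i,k+1}$ for $k+1<i<n-k-1$, where $x_{i,k+1}$ falsifies $\beta_\mu$ for the label $\mu$ of $x_{i,k}$. In particular they falsify $q$, so they form a $(k+1)$-th row. By the definition of $\beta_\mu$, when this row is labelled we will have $\mathrm{Ver}(f(i,k),f(i,k+1))$.

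Thus $\mathcal T$ tiles $\{(i,k)\mid 0\leq k<i<n-k\}$. As $n$ grows, these triangles contain arbitrarily large squares.
\end{proof}

\section{Undecidability}\label{sec:undec}

We now give formulas whose refutation provides a set $Z$ as in the Row Lemma. Hypothesis (a) holds in two situations. For $\boxdot=\Box$, it follows from ($\Box$K) if $Q(Z)\subseteq Z$. For the other choice it follows from (B), since $Rxtu$ and $Ruyu'$ yield $t'$ with $Rtyt'$ and $Rxt'u'$.

Call $Z$ \emph{self-supporting} if for each $u\in Z$ there are $s,t\in Z$ with $Rstu$. The set $\{s,s^*\}$ is self-supporting if $s$ is a possible world, if (Rd) holds, or, by Lemma \ref{lem:basic}, if (W) holds. Under ($\Box$K), if $Z$ is self-supporting then so is $Q(Z)$, and hence so is $Q^+(Z)$. Hypothesis (b) follows from either of these conditions:
\begin{enumerate}[label=(b\arabic*)]
\item $Z$ is self-supporting, $Z\subseteq\sem{m}$, and $Z\not\subseteq\sem{r}$;
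\item $H\subseteq H\comp H$ and $Z\not\subseteq\sem{m\to r}$.
\end{enumerate}
Under (b1), build a chain backwards inside $Z$ from a state falsifying $r$. Under (b2), start with a chain of one step and subdivide it. The inclusion $H\subseteq H\comp H$ holds under (WB), and it holds under (B) if $Z$ is self-supporting.

For introspective $\LL$, let $\boxplus$ be $\Box$ if $\LL$ has ($\Box$4), and $\Diamond\Box$ otherwise. By transitivity or Lemma \ref{lem:basic}, $s\models\boxplus\f$ implies $Q^+(s)\subseteq\sem{\f}$. Put $\gamma=\alpha^\Box\land m$ and
\begin{align*}
\theta_1&=\boxplus\gamma\to(\neg{\boxplus}\gamma\lor\Box r), &
\theta_2&=(\alpha^\Box\land\boxplus\alpha^\Box)\to(m\to r),\\
\theta_3&=\alpha^v\to(\neg\alpha^v\lor(m\to r)), &
\theta_4&=\Box\alpha^v\to\Box(m\to r).
\end{align*}

\begin{lemma}\label{lem:refute}
Let $s$ be a state of an $\LL$-model. Then $\mathcal T$ tiles the plane in each of the following cases:
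\begin{enumerate}
\item $\LL$ is introspective and has {\rm($\Box$K)}, $\{s,s^*\}$ is self-supporting, and $s$ refutes $\theta_1$;
\item $\LL$ is introspective and has {\rm($\Box$K)} and {\rm(WB)}, and $s$ refutes $\theta_2$;
\item $\LL$ is affixing and contractive, and $s$ refutes $\theta_3$;
\item $\LL$ is affixing and has {\rm($\Box$K)}, $Rsss$ holds, and $s$ refutes $\theta_4$.
\end{enumerate}
\end{lemma}
\begin{proof}
We apply the Row Lemma. In (1), both $s$ and $s^*$ satisfy $\boxplus\gamma$. So $Z=Q^+(\{s,s^*\})$ is contained in $\sem{\gamma}$, is closed under $Q$, and satisfies (b1). In (2), the set $Z=\{s\}\cup Q^+(s)$ is contained in $\sem{\alpha^\Box}$, is closed under $Q$, and satisfies (b2). In (3) and (4), condition (B) holds by Lemma \ref{lem:basic}. Take $Z=\{s,s^*\}$ in (3) and $Z=Q(s)$ in (4). Then $Z\subseteq\sem{\alpha^v}$. Either (WB) holds or $Z$ is self-supporting, so (b2) is satisfied.
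\end{proof}

For the converse we use countermodels that satisfy as many conditions as possible at once.

\begin{proposition}\label{prop:models}
Suppose that $\mathcal T$ tiles the plane.
\begin{enumerate}
\item There is a $W$-model satisfying all conditions of Figure \ref{fig} in which, for both readings of $\boxplus$, a member of $W$ refutes $\theta_1$ and some state refutes $\theta_2$.
\item There is a $W$-model satisfying all these conditions in which some state refutes $\theta_3$.
\item There is a $W$-model satisfying all of them except {\rm($\Box$5)} in which a member of $W$ refutes $\theta_4$.
\end{enumerate}
\end{proposition}
\begin{proof}
The models are constructed in Appendix \ref{app}.
\end{proof}

\begin{theorem}\label{thm:undec}
$\CL$ is undecidable in each of the following cases:
\begin{enumerate}[label={\rm(U\arabic*)}]
\item $\LL$ has {\rm($\Box$K)} and is introspective;
\item $\LL$ has {\rm($\Box$K)} and is affixing;
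\item $\LL$ is affixing and contractive.
\end{enumerate}
If one of these holds and $\LL$ is contractive, then $\LL$ is undecidable too.
\end{theorem}
\begin{proof}
The formulas $\theta_i$ are computable from $\mathcal T$. By Theorem \ref{thm:SV}, Lemma \ref{lem:refute} and Proposition \ref{prop:models}, the statement that $\mathcal T$ does not tile the plane is equivalent to
\begin{itemize}
\item $\theta_1\in\CL$, in case (U1);
\item $\theta_1\in\LL$, in case (U1) with (W) or (Rd);
\item $\theta_2\in\LL$, in case (U1) with (WB);
\item $\theta_3\in\LL$, and hence to $\Box_L\theta_3\in\CL$, in case (U3);
\item $\theta_4\in\CL$, in case (U2) without ($\Box$5).
\end{itemize}
Case (U2) with ($\Box$5) falls under (U1), and case (U2) with $\LL$ contractive falls under (U3).
\end{proof}

At a possible world, $\theta_1$ is equivalent to $\boxplus\gamma\to\Box r$. So for an agent with ($\Box$K) and ($\Box$4), it is already undecidable whether believing a given formula commits the agent to believing a given variable.

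\section{Decidability}\label{sec:dec}

In this section we show that the list in Theorem \ref{thm:undec} is exhaustive. Our finite countermodels are $\LL$-models with a substitute for a possible world. An \emph{isolated world} is a state $o$ such that $o^*=o$, $R_o=\{(o,o)\}$ and $Q_L(o)\subseteq L$.

\begin{lemma}\label{lem:isolated}
Every member of $\CL$ is true at every isolated world of an $\LL$-model.
\end{lemma}
\begin{proof}
We show by induction on proofs in the system of Theorem \ref{thm:SV}(4) that all substitution instances of theorems are true at $o$. The connectives $\neg$ and $\to$ are classical at $o$, which deals with the classical axioms and modus ponens. If $\Box_L\psi$ is a theorem, then $\psi$ and its instances are in $\LL$, so the instances of $\Box_L\psi$ are true at $o$. A conclusion of the Bridge Rule is an implication in $\LL$. Its instances are not refuted by $o$, and so they are true at $o$.
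\end{proof}

The conditions (B) and ($\Box$K) need not survive an ordinary filtration. We therefore attach to each state a bound on the formulas that it has to falsify and a bound on those that it has to satisfy.

An \emph{index} is a pair $i=(a,b)$ of natural numbers, and its \emph{rank} is $\|i\|=a+b$. We write $i_k=(a_k,b_k)$. Put $(a,b)^*=(b,a)$, let $i_1\leq i_2$ mean that $\|i_1\|=\|i_2\|$ and $b_1\leq b_2$, and define
\[
Ji_1i_2i_3\iff\|i_2\|=\|i_3\|<\|i_1\|\ \text{ and }\ b_1+b_2\leq b_3.
\]

\begin{lemma}\label{lem:index}
The relation $J$ has the tonicity of $R$ and satisfies {\rm(Cp)} and {\rm(B)}. Moreover:
\begin{enumerate}
\item if $Ji_1i_2i_3$, then $i_2\leq i_3$, $b_1\leq\min(a_2,b_3)$ and $a_3\leq\min(a_1,a_2)$;
\item if $a_1>k+l$, then $Ji_1i_2i_3$ for some $i_2,i_3$ with $b_2\geq k$ and $a_3\geq l$.
\end{enumerate}
\end{lemma}
\begin{proof}
Tonicity is immediate. When $\|i_2\|=\|i_3\|$, the inequality $b_1+b_2\leq b_3$ is equivalent to $b_1+a_3\leq a_2$. This gives (Cp). Together with $a_1=\|i_1\|-b_1>\|i_3\|-b_3=a_3$, it also gives (1). For (B), suppose $Ji_1i_2i_3$ and $Ji_3i_4i_5$. Then $b_1+b_2+b_4\leq b_5$. So there is an index $i$ of rank $\|i_5\|$ with second coordinate $b_2+b_4$, and it satisfies $Ji_2i_4i$ and $Ji_1ii_5$. For (2), take $i_2=(b_1+l,k)$ and $i_3=(l,b_1+k)$.
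\end{proof}

\begin{proposition}\label{prop:finite}
Suppose that none of {\rm(U1)--(U3)} holds. If $\f\notin\CL$, then $\f$ is false at an isolated world of a finite $\LL$-model.
\end{proposition}
\begin{proof}
Fix a $\CL$-model $M$ and $w\in W$ with $w\not\models\f$. Let $\Phi$ be the set of subformulas of $\f$, and let $d=|\f|$.

\medskip\noindent\emph{Step 1: preorders.} Let $\mathcal V=\{\sem{\psi}\mid\psi\in\Phi\}\cup\{L\}$. We define finite families $\mathcal U_n$ of upsets, and write $s\preceq_nt$ if every member of $\mathcal U_n$ that contains $s$ contains $t$. The family $\mathcal U_0$ consists of the sets $A$, $\Box A$, $\Diamond\Box A$ and $\Box_LA$ for $A\in\mathcal V$, and their negations. The family $\mathcal U_{n+1}$ adds to $\mathcal U_n$ the sets $\Box A$ and $A\to B$, for all $\preceq_n$-upsets $A,B$, and their negations.

Each $\preceq_n$ contains $\leq$, is reversed by $*$, and has finitely many equivalence classes. If $s\preceq_ns'$ and $k<n$, then
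\begin{align}
Qs'u'&\To\exists u\,(Qsu\And u\preceq_ku'),\label{f1}\\
Rs't'u'&\To\exists t,u\,(Rstu\And t'\preceq_kt\And u\preceq_ku').\label{f2}
\end{align}
Indeed, let $A=\{t\mid t'\preceq_kt\}$ and $B=\{u\mid u\not\preceq_ku'\}$. The two hypotheses put $s'$ outside $\Box B$ and outside $A\to B$, respectively. These sets belong to $\mathcal U_n$, so $s$ is outside them too.

\medskip\noindent\emph{Step 2: the propositional structure.} If $\LL$ is affixing, let $I$ be the set of indices of rank at most $2d$, and let $J'$ be the restriction of $J$ to $I$. Otherwise let $I=\{(a,a)\mid a\leq d\}$, and let $J'i_1i_2i_3$ mean $i_1=i_2=i_3$. In both cases, $J'$ has on $I$ all the properties listed in Lemma \ref{lem:index}.

For $i\in I$, let $[s,i]$ be the pair consisting of the equivalence class of $s$ under $\preceq_{\|i\|}$ and the index $i$. We call $s$ a \emph{representative} of $[s,i]$. We omit the subscript of $\preceq$ when it is the rank of the index concerned. Put
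\[
[s,i]^*=[s^*,i^*],\qquad [s,i]\leq'[t,i']\iff s\preceq t\text{ and }i\leq i'.
\]
The finite model $M'$ consists of these states and two new states $e,o$. Each new state is fixed by $*$ and comparable only with itself. We give $o$ the index $(d,d)$ and the representative $w$.

Let $L'$ consist of $e$ and the states that have a representative in $L$ and an index $(a,b)$ with $a\leq b$. A variable in $\Phi$ is true at the states whose representatives satisfy it, and other variables are false everywhere. The relation $R'$ consists of $(o,o,o)$, all $(e,x,y)$ with $x\leq'y$, and all $([s,i_1],[t,i_2],[u,i_3])$ such that
\[
J'i_1i_2i_3\quad\text{and}\quad Rs't'u'\ \text{ for some }s'\succeq s,\ t'\succeq t,\ u'\preceq u.
\]
We call $(s',t',u')$ a \emph{witness} for the triple.

Tonicity, (DN) and (Cp) are immediate, and $e$ provides (L1). As $L\in\mathcal U_0$, the set $L'$ is an upset, and (L2) follows from (L2) in $M$ and Lemma \ref{lem:index}(1). If $M$ satisfies (X), so does $M'$, because $(a,b)^*\leq(a,b)$ when $a\leq b$.

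If $\LL$ is contractive, then it is not affixing, so $J'$ is equality and $*$ fixes all indices. Hence (Rd) is inherited from $M$. So are (WB) and (W), by applying them to a witness. They also hold for triples beginning with $e$ or $o$; for (W) we use that $R'xxx$ holds for all $x$, by Lemma \ref{lem:basic}(2).

If $\LL$ is affixing, we must check (B). It is immediate for triples beginning with $e$ or $o$. Otherwise suppose that $R'[s,i_1][t,i_2][u,i_3]$ has the witness $(s',t',u')$, and that $R'[u,i_3][x,i_4][y,i_5]$. We have $\|i_4\|=\|i_5\|<\|i_3\|$. So \eqref{f2}, applied to a witness for the second triple, gives $x'\succeq x$ and $y'\preceq y$ with $Ru'x'y'$. By (B) in $M$ there is $x''$ with $Rt'x'x''$ and $Rs'x''y'$. By (B) for $J$ there is $i\in I$ with $Ji_2i_4i$ and $Ji_1ii_5$. Then $[x'',i]$ is the required intermediate state.

\medskip\noindent\emph{Step 3: the modal relations.} The only modal pair involving $e$ is $Q'ee$. Let $x,y\neq e$ have representatives $s,t$ and indices $i,i'$. Put $Q_L'xy$ iff $i\leq i'$ and, for all $A\in\mathcal V$, $s\in\Box_LA$ implies $t\in A$. Since $w\in\Box_LL$, we get $Q'_L(o)\subseteq L'$. So $o$ is an isolated world. The definition of $Q'$ has two cases.

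\smallskip\emph{Case A: $\LL$ does not have {\rm($\Box$K)}.} Let $Q^\sharp st$ mean that, for all $A\in\mathcal V$:
\begin{itemize}
\item $s\in\Box A$ implies $t\in A$;
\item if $\LL$ has ($\Box$4), then $s\in\Box A$ implies $t\in\Box A$;
\item if $\LL$ has ($\Box$5), then $s\in\Diamond\Box A$ implies $t\in\Diamond\Box A$, and $t^*\in\Box A$ implies $s^*\in\Diamond\Box A$.
\end{itemize}
Put $Q'xy$ iff $i\leq i'$ and $Q^\sharp st$. This relation is well defined and has the right tonicity, by the choice of $\mathcal U_0$. Using Lemma \ref{lem:basic}(3), we see that $Q\subseteq Q^\sharp$. So ($\Box$T) and ($\Box$D) are inherited from $M$; for ($\Box$D), give the state provided by $M$ the index $i^*$. Condition (Nec) is inherited because it says that $L\subseteq\Box L$.

The order on indices satisfies ($\Box$4) and ($\Box$5), so it remains to check these for $Q^\sharp$. Recall that $\Diamond\Box A\subseteq\Box A$ if $\LL$ has ($\Box$5).

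Suppose $\LL$ has ($\Box$4), $Q^\sharp st$ and $Q^\sharp tu$. Only the last requirement for $Q^\sharp su$ is not immediate. If $u^*\in\Box A$, then $t^*\in\Diamond\Box A\subseteq\Box A$, so $s^*\in\Diamond\Box A$, as required.

Suppose $\LL$ has ($\Box$5), $Q^\sharp st$ and $Q^\sharp s^*u$. If $t^*\in\Box A$, and in particular if $t^*\in\Diamond\Box A$, then $s^*\in\Diamond\Box A\subseteq\Box A$. So $u$ belongs to $A$, to $\Diamond\Box A$ and to $\Box A$. If $u^*\in\Box A$, then $s\in\Diamond\Box A$, so $t\in\Diamond\Box A$. This proves $Q^\sharp t^*u$.

\smallskip\emph{Case B: $\LL$ has {\rm($\Box$K)}.} Then $\LL$ is neither introspective nor affixing. Say that a state with index $(a,a)$ has \emph{level} $a$. Put $Q'xy$ iff
\begin{enumerate}[label=(\roman*)]
\item $y$ is one level below $x$, and $u\preceq_{\|i'\|}t$ for some $u\in Q(s)$; or
\item $x\leq'y$, and either $x$ has level $0$ or $\LL$ has ($\Box$T).
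\end{enumerate}
By \eqref{f1}, this is well defined and has the right tonicity. Conditions (Nec) and ($\Box$T) are clearly inherited. So is ($\Box$D), by (i) at positive levels and by reflexivity at level $0$ and at $e$.

For ($\Box$K), let $R'x_1x_2x_3$ and $Q'x_3y$. If $x_1=e$, use the triple $(e,y,y)$. Otherwise, if $Q'x_3y$ holds by (ii), use $(x_1,x_2,y)$. In the remaining case take a witness $(s',t',u')$, or $(w,w,w)$ if $x_1=o$. By \eqref{f1} there is $u''\in Q(u')$ which is $\preceq$-below a representative of $y$. By ($\Box$K) in $M$ there are $s''\in Q(s')$ and $t''\in Q(t')$ with $Rs''t''u''$. If $i'$ is the index of $y$, then $Q'x_1[s'',i']$, $Q'x_2[t'',i']$ and $R'[s'',i'][t'',i']y$.

\medskip\noindent\emph{Step 4: truth.} We have shown that $M'$ is a finite $\LL$-model. Let $x$ have representative $s$ and index $(a,b)$, and let $\psi\in\Phi$. We claim:
\begin{equation}\label{truth}
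s\models\psi\And|\psi|\leq b\ \To\ x\models\psi,\qquad\qquad
s\not\models\psi\And|\psi|\leq a\ \To\ x\not\models\psi.
\end{equation}
The proof is by simultaneous induction. Variables, $\land$ and $\lor$ are immediate, and $\neg$ exchanges the two claims.

Let $\psi=\psi_1\to\psi_2$. If $x=o$, use that $\to$ is classical at both $o$ and $w$. Let $x\neq o$. For the first claim, suppose $R'x[t,i_2][u,i_3]$. A witness shows that $t\not\models\psi_1$ or $u\models\psi_2$. By Lemma \ref{lem:index}(1), $a_2$ and $b_3$ are at least $b$. So $[t,i_2]\not\models\psi_1$ or $[u,i_3]\models\psi_2$. For the second claim, take $Rstu$ with $t\models\psi_1$ and $u\not\models\psi_2$. Give $t$ and $u$ the indices provided by Lemma \ref{lem:index}(2) for $k=|\psi_1|$ and $l=|\psi_2|$.

Let $\psi=\Box\psi_1$. For the first claim, every $Q'$-successor of $x$ has a representative satisfying $\psi_1$ and an index with second coordinate at least $b-1$. Here clause (ii) can apply only if $\LL$ has ($\Box$T), since $b>0$, and then $s\models\psi_1$. For the second claim, take $t\in Q(s)$ with $t\not\models\psi_1$. Give it the index $(a,b)$ in Case A and $(a-1,a-1)$ in Case B. The operator $\Box_L$ is treated as in Case A.

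Applying \eqref{truth} to $o$ gives $o\not\models\f$.
\end{proof}

\begin{theorem}[Classification]\label{thm:main}
Let $\LL$ be given by any selection from Figure \ref{fig} that includes {\rm(DN)} and {\rm(Cp)}.
\begin{enumerate}
\item $\CL$ is undecidable iff one of {\rm(U1)}, {\rm(U2)}, {\rm(U3)} holds.
\item If $\LL$ is contractive, then $\LL$ is undecidable iff it is affixing, or has {\rm($\Box$K)} and is introspective.
\end{enumerate}
\end{theorem}
\begin{proof}
The undecidability claims are Theorem \ref{thm:undec}. Suppose that none of (U1)--(U3) holds. The set $\CL$ is recursively enumerable by Theorem \ref{thm:SV}(4). Its complement is recursively enumerable by Lemma \ref{lem:isolated} and Proposition \ref{prop:finite}. So $\CL$ is decidable, and by Theorem \ref{thm:SV}(3) so is $\LL$.
\end{proof}

\section{The effect of a classical world}\label{sec:transfer}

For contractive $\LL$, Theorem \ref{thm:main} shows that $\LL$ and $\CL$ are decidable or undecidable together. Without contraction they can differ.

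\begin{theorem}\label{thm:transfer}
Let $\LL$ be S4 over $\mathbf{DW}$, given by {\rm(DN)}, {\rm(Cp)}, {\rm(Nec)}, {\rm($\Box$K)}, {\rm($\Box$T)} and {\rm($\Box$4)}. Then $\LL$ is decidable and $\CL$ is undecidable.
\end{theorem}
\begin{proof}
The second claim is an instance of (U1). Let $\LL_0$ be obtained by dropping ($\Box$4). It is decidable by Theorems \ref{thm:main}(1) and \ref{thm:SV}(3). We reduce $\LL$ to $\LL_0$.

Given an implication $\f\to\psi$, let $d=\max(|\f|,|\psi|)$. Define two translations $(\cdot)^+$ and $(\cdot)^-$ which fix variables, commute with $\land,\lor,\Box_L$, and satisfy
\[
(\neg\eta)^\pm=\neg\eta^\mp,\quad
(\eta\to\zeta)^\pm=\eta^\mp\to\zeta^\pm,\quad
(\Box\eta)^+=\Box^{2d}\eta^+,\quad
(\Box\eta)^-=\Box\eta^-.
\]
Call $\f\to\psi$ \emph{accepted} if $\f^+\to\psi^-\in\LL_0$. This property is decidable. In $\LL$-models the translations do not change the value of a formula, so accepted implications belong to $\LL$.

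Suppose that $\f\to\psi$ is not accepted, and take a state $s_0$ of an $\LL_0$-model that refutes $\f^+\to\psi^-$. Form a discretely ordered model on the pairs $(s,i)$, where $i$ is an index of rank at most $2d$. Variables are evaluated at the first coordinate, $(s,i)^*=(s^*,i^*)$, and
\begin{align*}
R'(s,i_1)(t,i_2)(u,i_3)&\iff Rstu\And Ji_1i_2i_3,\\
Q'(s,i_1)(t,i_2)&\iff b_1=b_2\And a_2\leq a_1\And Q^{a_1-a_2}st,\\
Q_L'(s,i_1)(t,i_2)&\iff i_1=i_2\And Q_Lst.
\end{align*}
Here $Q^k$ is the $k$-fold composition of $Q$, and $Q^0$ is the identity.

Conditions (DN), (Cp), ($\Box$T) and ($\Box$4) clearly hold. For ($\Box$K), suppose that $R'(s,i_1)(t,i_2)(u,i_3)$ and $Q^kuu'$ with $k\leq a_3$. Applying ($\Box$K) $k$ times in the original model gives $Q^kss'$ and $Q^ktt'$ with $Rs't'u'$. By Lemma \ref{lem:index}(1) we may subtract $k$ from each of $a_1,a_2,a_3$, and this preserves $J$.

For every $\eta$ and $i=(a,b)$ we have
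\[
s\models\eta^+\And|\eta|\leq b\To(s,i)\models\eta,\qquad
s\not\models\eta^-\And|\eta|\leq a\To(s,i)\not\models\eta.
\]
The induction is as for \eqref{truth}, except at $\Box$. There the first claim uses $Q^k\subseteq Q^{2d}$ for $k\leq2d$, which holds since $Q$ is reflexive. The second uses one $Q$-step, to the index $(a-1,b)$. It follows that $(s_0,(d,d))$ refutes $\f\to\psi$.

To deal with formulas other than implications, we use a semantic form of the metacompleteness argument \cite{Mey,Sla}. Take the disjoint union of these models, one for each implication that is not accepted. Add four distinct states $e,e^*,n,n^*$, paired by $*$ as the notation indicates, and keep the order discrete. Add the triples $(e,x,x)$ for all states $x$, the triple $(n,n^*,n)$, a $Q$-loop at each new state, and the $Q_L$-pairs $(e,n)$ and $(n,n)$. Make all variables true at $e^*,n^*$ and false at $e,n$. With $L=\{e\}$ this is an $\LL$-model, and truth at the old states is unchanged. By induction, every formula is true at $n^*$ and false at $n$. Consequently:
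\begin{itemize}
\item $e$ satisfies an implication iff it is accepted;
\item $e$ satisfies no formula of the form $p$, $\neg p$, $\neg(\eta\to\zeta)$, $\Box_L\eta$ or $\neg\Box_L\eta$;
\item $e\models\Box\eta$ iff $e\models\eta$, and $e\models\neg\Box\eta$ iff $e\models\neg\eta$.
\end{itemize}
With the clauses for $\land$ and $\lor$, the De Morgan laws and double negation, these facts give an algorithm for truth at $e$.

Every member of $\LL$ is true at $e$. Conversely, simultaneous induction shows that $e\models\eta$ implies $\eta\in\LL$, and that $e\models\neg\eta$ implies $\neg\eta\in\LL$. The step for $\Box\eta$ uses (Nec), and the step for $\neg\Box\eta$ uses $\neg\eta\to\neg\Box\eta\in\LL$. The other steps follow from the facts just listed and the same laws. So $\LL$ is the set of formulas true at $e$, and it is decidable.
\end{proof}

\section{Conclusion}

We have classified the decidable logics $\CL$ among those given by Figure \ref{fig} with double negation and contraposition. In this range, an agent whose beliefs are closed under modus ponens in the sense of ($\Box$K) has a decidable logic exactly when introspection and affixing are both absent. Over $\mathbf{DJ}$ and $\mathbf{DK}$, the combination of ($\Box$K) and introspection makes the underlying relevant modal logic undecidable. For S4 over $\mathbf{DW}$, undecidability appears only when the classical world is added.

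Several questions remain. We have not treated the conditions (ER), (C) and (M) of \cite{SV}, or bases that lack (DN) or (Cp). For the logics $\LL$ themselves, we leave open the non-contractive cases of (U1) and (U2), apart from Theorem \ref{thm:transfer}. Finally, the bound on model size given by Proposition \ref{prop:finite} is not elementary, and the exact complexity of the decidable cases is still to be determined.

\appendix
\section{Technical appendix}\label{app}

Here we prove Proposition \ref{prop:models}. Fix a tiling $f$ of the plane by $\mathcal T$.

\paragraph{The grid.} Let $G=\mathbb Z\times\mathbb N$. For $g=(i,k)$ put $g^+=(i+(-1)^k,k)$. The points $(i,k)$ and $(i,k+1)$ are \emph{neighbors} of each other, and the points $(i,0)$ are \emph{initial}. Let
\[
P=G\cup G^*\cup\{z,z^*,j\},
\]
where $G^*$ is a disjoint copy of $G$ and $*$ is the evident involution, with $j^*=j$. The relation $H$ on $P$ consists of the pairs
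\begin{gather*}
(g,g^+),\ ((g^+)^*,g^*)\quad(g\in G);\qquad
(t,j),\ (j,t^*)\quad(t\in P\setminus\{z\});\\
(z,z),\ (z^*,z^*),\ (z^*,z).
\end{gather*}
The relation $N$ on $P$ consists of the identity, the pair $(z^*,z)$, the pairs $(g_1,g_2^*)$ for neighbors $g_1,g_2$, and the pairs $(g,z)$ and $(z^*,g^*)$ for initial $g$.

Within $P$, make $p_\lambda$ true exactly at those $(i,k)\in G$ with $\lambda=(f(i,k),k\bmod4)$. Make $q$ true exactly at $j$, make $m$ true exactly at $z$, and make all other variables false. A pair $(t,u)$ \emph{respects} $\alpha$ if, for each conjunct of $\alpha$ whose antecedent is true at $t$, the consequent is true at $u$. This is automatic if $t$ satisfies neither $m$ nor any $p_\lambda$.

\begin{claim}\label{cl:core}\
\begin{enumerate}
\item $H$ and $N$ are closed under $(t,u)\mapsto(u^*,t^*)$, $H\subseteq H\comp H$, and $N$ is a preorder.
\item If $t\rH u\rN u'$, then $t\rN t'\rH u'$ for some $t'$.
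\item Consider a model containing $P$ with the above involution and valuation. Suppose that $N\subseteq Q_\boxdot$, and that $t^*$ falsifies $q$ and all $p_\lambda$ whenever $s\in P$ and $t\in Q_\boxdot(s)\setminus N(s)$. Then every pair in $H$ respects $\alpha$.
\end{enumerate}
\end{claim}
\begin{proof}
(1) Closure holds by definition. A pair of $H$ inside $G$ or $G^*$ can be subdivided by $j$. Every other pair contains one of $j,z,z^*$, and these have $H$-loops. The non-identity pairs of $N$ all lead from $G\cup\{z^*\}$ to $G^*\cup\{z\}$, so $N$ is transitive.

(2) We may assume $u'\neq u$, so that $u\in G\cup\{z^*\}$ and $u'\in G^*\cup\{z\}$. If $t=j$, take $t'=j$. Otherwise $(t,u)$ is $(z^*,z^*)$ or has the form $(g,g^+)$. If $u'=z$, take $t'=z$. If $u'=g_1^*$, take $t'=(g_1^+)^*$. This works because adjacent rows run in opposite directions: if $g_1$ is a neighbor of $g^+$, then $g_1^+$ is a neighbor of $g$.

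(3) By the hypothesis, the subformulas $\boxdot\neg\beta$ of $\alpha$ can be evaluated on $P$ using $N$. Only pairs $(t,u)$ with $t\in G$ or $t=z$ need attention.

Let $t=(i,k)\in G$. The antecedents of \eqref{a3} and \eqref{a4} are false at $t$. So are those of \eqref{a2}, because $t\rN(i,k+1)^*$. For \eqref{a1}, either $u=j\models q$, or $u=t^+$. In the second case the labels $\lambda,\mu$ of $t,u$ satisfy $\lambda\rhd\mu$. The stars of the members of $N(u)$ are $u^*$, possibly $z^*$, and the neighbors of $u$. The upper neighbor carries a matching tile, and the lower one has color $k-1\neq k+1$ modulo $4$. So none of them satisfies $\beta_\mu$, and $u\models p_\mu\land\boxdot\neg\beta_\mu$.

Let $t=z$, so that $u=z$. The stars of the members of $N(z^*)$ are $z$, $z^*$ and the initial points. Hence $z$ satisfies $\neg\boxdot\neg\chi_0$ and falsifies $r\lor\neg\boxdot\neg q$. This deals with \eqref{a3} and \eqref{a4}, and the other antecedents are false at $z$.
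\end{proof}

\paragraph{The common shape of the models.} Each model has a set $S_0$ of pairwise incomparable states with an involution $*$, together with bounds $0$ and $1=0^*$. The set $S_0$ contains states $e=e^*$ and $w=w^*$. The pairs $(0,u)$ and $(t,1)$ are called \emph{trivial}. They are tacitly included in $Q$, in $Q_L$ and in every $R_s$, and they are the only pairs in $R_1$. Some states, including $0$, are \emph{wild}, meaning that $R_s=S\times S$. All other non-trivial pairs of these relations lie in $S_0\times S_0$. Variables are true at $1$ and false at $0$. In each model:
\begin{itemize}
\item $R_e$ is $\leq$, $R_w=\{(w,w)\}$, $Q_L=\{(w,e)\}$ and $W=\{w\}$;
\item $Q$ is a preorder with $Q(e)=\{e,1\}$;
\item $Rsss$, (Rd) and (Cp) hold, as can be read off from the definitions below.
\end{itemize}
Such a structure is a $W$-model with $L=\{e,1\}$. It satisfies (DN), (X), (Nec), ($\Box$T), ($\Box$4) and ($\Box$D), the last with $x=s^*$. Given $Rsss$, condition (B) implies (WB), and by Lemma \ref{lem:basic} it implies (CB). So only (W), (B), ($\Box$K) and ($\Box$5) require checking. Trivial pairs respect $\alpha$ by Theorem \ref{thm:SV}(2).

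Call a triple $Rstu$ \emph{easy} if $s$ is wild, $s=e$, or $(t,u)$ is trivial. The instances of (W), (B) and ($\Box$K) that start from an easy triple always hold:
\begin{itemize}
\item For (W), take $x=0$ if $s$ is wild or $t=0$, take $x=1$ if $u=1$, and take $x=t$ if $s=e$.
\item For (B), the relation $R_t\comp R_s$ contains all trivial pairs. It equals $S\times S$ if $s$ or $t$ is wild, and it equals $R_t\supseteq R_u$ if $s=e$.
\item For ($\Box$K), take $(s',t')=(e,u')$ if $s=e$, and $(s',t')=(s,t)$ otherwise. The second choice also works for any triple when $u'=u$ or $u'=1$.
\end{itemize}

\paragraph{The model for $\theta_1$ and $\theta_2$.} Let $S_0=P\cup\{e,w\}$. Make all members of $P\setminus\{z\}$ wild, and put
\[
R_z=H\cup\{(w,w)\},\qquad Q=N\cup\{(e,e),(w,w),(z^*,w),(w,z)\}.
\]
Let $w$ satisfy exactly the variables $m$ and $r$, and let $e$ satisfy none.

The relation $Q$ is a preorder, and $Qst$ implies $Qt^*s^*$. This gives ($\Box$5). The triples that are not easy are $(w,w,w)$, $(z,w,w)$, and $(z,t,u)$ with $t\rH u$.

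For (W), take $x=t$ if $t\in\{w,z\}$, and take the wild state $x=j$ otherwise. For (B) we may assume that $t$ is not wild. This leaves $(w,w,w)$, $(z,w,w)$ and $(z,z,z)$. The first two are immediate, and the third follows from $H\subseteq H\comp H$. For ($\Box$K), take $s'=z$. If $t=u=w$, take $t'=u'$. If $t\rH u\rN u'$, use Claim \ref{cl:core}(2). The remaining possibility is $u=z^*$ and $u'=w$. Then $t=z^*$, and we take $t'=w$.

By Claim \ref{cl:core}(3), the pairs in $H$ respect $\alpha^\Box$. So does $(w,w)$, since $w$ satisfies $m$ and $r$ and no $p_\lambda$. Hence $\gamma$ is true at $w$ and $z$. We have $Q(w)=\{w,z,1\}$ and $Q(z)=\{z,1\}$, so $\Box\gamma$ is true at $w$ and $z$. So is $\Diamond\Box\gamma$, because $Qw^*w$ and $Qz^*w$. Finally, $z\models m$, $z\not\models r$ and $Rzzz$. Thus $w$ refutes $\theta_1$ and $z$ refutes $\theta_2$. This proves part (1).

\paragraph{The models for $\theta_3$ and $\theta_4$.} Let $P'=P\cup\{c,c^*\}$, with two new states. Extend $H$ by $(c,j)$, $(c^*,j)$, $(j,c)$ and $(j,c^*)$. Extend $N$ by putting $N(c)=\{c,j\}$ and $N(c^*)=\{c^*,c,j\}$. The extended $H$ is still closed under $(t,u)\mapsto(u^*,t^*)$ and contained in $H\comp H$. The extended $N$ is a preorder, and $s\rN c^*$ holds only for $s=c^*$. Claim \ref{cl:core}(2) remains true, since $t\rH u$ with $u\in\{c,c^*\}$ forces $t=j$, and then $t'=j$ works.

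Let $S_0=P'\cup\{e,w,h\}$, with $h^*=h$. No state other than $0$ is wild. Put $R_h=H\cup\{(h,h)\}$ and, for $s\in P'$,
\[
R_s=\{(t,u)\in P'\times P'\mid(t=c\To s\rN u)\text{ and }(u=c^*\To s\rN t^*)\}.
\]
Thus, for $s,t,u\in P'$, we have $Rscu$ iff $s\rN u$, and $Rstc^*$ iff $s\rN t^*$. Let $c$ satisfy exactly the variable $v$, and let $c^*,e,w,h$ satisfy none.

Conditions (W) and (B) are clear for $(w,w,w)$ and, using $H\subseteq H\comp H$, for $(h,h,h)$. Every other triple $Rstu$ that is not easy has $t,u\in P'$ and $s\in P'\cup\{h\}$.

We check (W). Let $s\in P'$. Take $x=u$ if $t=c$, take $x=t^*$ if $t\neq c$ and $u=c^*$, and take $x=j$ otherwise. Let $s=h$. Take $x=z$ if $t=z$, and $x=j$ otherwise. The last choice works because $H\subseteq R_j$.

We check (B). Given a non-trivial pair $(a,b)\in R_u$, we need $y$ with $Rtay$ and $Rsyb$. Let $s=h$. If $a=c$, then $t\rH u\rN b$, and Claim \ref{cl:core}(2) provides $y$. If $a\neq c$, take $y=z^*$ when $b=z^*$, and $y=j$ otherwise. Now let $s\in P'$.
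\begin{itemize}
\item If $a\neq c$ and $b\neq c^*$, take $y=j$.
\item If $a\neq c$ and $b=c^*$, take any $y$ with $y^*\in N(s)\setminus\{c\}$. This set is non-empty.
\item If $a=c$, then $u\rN b$, and we take $y=t$. We have $Rtct$ by reflexivity of $N$. Two things are needed for $Rstb$. If $t=c$, then $s\rN u\rN b$, so $s\rN b$. If $b=c^*$, then $u=c^*$, so $s\rN t^*$.
\end{itemize}

For $\boxdot\f=v\to\f$ and $s\in P$, we have $Q_\boxdot(s)=N(s)\cup\{1\}$. So Claim \ref{cl:core}(3) applies to the old pairs of $H$. The new pairs, $(h,h)$ and $(w,w)$ respect $\alpha^v$ automatically. Hence $h$ and $w$ satisfy $\alpha^v$. Since $Rhzz$, the state $h$ falsifies $m\to r$. As $h^*=h$, it refutes $\theta_3$.

Nothing so far depends on $Q$. If $Q$ is $\leq$, then ($\Box$K) and ($\Box$5) hold, which proves part (2). For part (3), add the pair $(w,h)$ to this $Q$. The only triple ending in $w$ that is not easy is $(w,w,w)$, and the new instance of ($\Box$K) for it is met by $Rhhh$. Now $Q(w)=\{w,h,1\}$, so $w$ refutes $\theta_4$. \qed

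\end{document}
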